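\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\Argmin}{Argmin}
\DeclareMathOperator{\LMO}{LMO}
\DeclareMathOperator{\Conv}{Conv}
\newcommand{\e}{\varepsilon}

\title{A one-coordinate proof of the lower bound for conditional gradient type methods on smooth strongly convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study methods that minimize a smooth strongly convex function over a convex set in $\mathbb{R}^n$ by taking convex combinations of answers of a linear minimization oracle. A theorem of Agafonov says that if such a method has complexity $C_n\max(\ln^p\frac1\e,1)$, then $C_n=\widetilde\Omega(\sqrt n)$. We derive it from one observation: on the $1$-ball, a method started at the origin still has a zero coordinate after $n-1$ iterations. The proof uses no earlier result, and its only estimate is that a sum of squares is at least one of its terms.

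The argument is a reduced form of the known sparsity argument. Like that argument, it gives the stronger bound $C_n=\Omega(n/\ln^p n)$. We show separately that it works from every starting point, and that this order is exact for the class of methods considered.
\end{abstract}

\noindent\textbf{Keywords:} conditional gradient method, Frank--Wolfe method, lower bounds.

\section*{Introduction}

The subject of this note is the number of linear problems
$$\langle g,x\rangle\to\min_{x\in X}$$
that a method has to solve in order to minimize a smooth function over a convex set $X\subset\mathbb{R}^n$. The conditional gradient method \cite{fw,lp} reaches accuracy $\e$ after $O(1/\e)$ such problems. For strongly convex functions on polytopes, some of its variants need only $O(\ln\frac1\e)$ of them \cite{gh,lj}, but the hidden constant grows with $n$.

Agafonov \cite{ag} showed that this growth cannot be avoided: a complexity of $C_n\max(\ln^p\frac1\e,1)$ forces $C_n=\widetilde\Omega(\sqrt n)$, where the tilde hides powers of $\ln n$. His proof accelerates the method by the Catalyst and Monteiro--Svaiter constructions and compares the outcome with Lan's lower bound \cite{lan}.

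A shorter route is known. It rests on the sparsity of the iterates, an idea found in Clarkson \cite{cl} and Jaggi \cite[Section 4.2]{ja}. One finds the minimum $1/n$ of $\|x\|_2^2$ on the simplex and its minimum $1/(k+1)$ on a face with $k+1$ vertices. One then bounds the difference for $k$ up to a fixed fraction of $n$; see \cite[Theorem 1]{lan} and \cite[Section 4.2]{po}. The work closest to ours is that of Garber and Hazan \cite[Section 7]{gh}. They use sparsity on the simplex to show that accuracy $1/(4n)$ costs $\Omega(n)$ oracle calls, which already implies $C_n=\widetilde\Omega(n)$. Garber \cite[Theorem 2]{ga} gives a short variant, restricted to methods that query the current gradient, in which a zero coordinate is used to steer the oracle. Vijaykumar \cite{vi} treats the $1$-ball and other sets by metric entropy.

These arguments establish an error of order $1/n$, which is what is needed to match the rate $O(1/\e)$. Our point is that Agafonov's theorem needs much less. The accuracy enters it under a logarithm, so an error of $1/n^2$ serves equally well, and a single coordinate supplies that error. We therefore do not minimize over sparse vectors, add up the errors of many coordinates, or choose a fraction of $n$ at which to stop. This is a large simplification of \cite{ag} and a modest one of \cite{gh}, whose argument is already short. Neither the use of sparsity nor the order $\widetilde\Omega(n)$ is claimed as new.

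Three sections follow. The first fixes the problem and recalls the classical method. The second describes the general class of methods and contains the entire proof. The third, on which the proof does not depend, deals with other starting points and with the exactness of the bound.

\section*{The problem and the classical conditional gradient method}

We write $x^i$ for the coordinates of a vector, $e_1,\dots,e_n$ for the standard basis, and $\|\cdot\|$ for the Euclidean norm. Fix numbers $L\geqslant\mu>0$ and $D>0$ that do not depend on $n$. The problems under study are
\begin{equation}\label{eq:problem}
f(x)\to\min_{x\in X},
\end{equation}
where
\begin{itemize}
\item $X\subset\mathbb{R}^n$ is a nonempty compact convex set of diameter at most $D$;
\item $f$ is $\mu$-strongly convex, that is, $f-\frac\mu2\|\cdot\|^2$ is convex;
\item $\|\nabla f(x)-\nabla f(y)\|\leqslant L\|x-y\|$ for all $x,y\in X$.
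\end{itemize}
The optimal value is denoted by $f^*$.

\begin{algorithm}[ht]
\caption{The Frank--Wolfe method}\label{alg:fw}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $y_0=x_0\in X$.
\FOR{$k=1,2,\ldots$}
\STATE Find $x_k\in\Argmin_{x\in X}\langle\nabla f(y_{k-1}),x\rangle$.
\STATE Set $y_k=(1-\gamma_k)y_{k-1}+\gamma_kx_k$ with $\gamma_k=\frac2{k+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For every $k\geqslant1$, Algorithm \ref{alg:fw} satisfies \cite[Theorem 3]{lan}
\begin{equation}\label{eq:fw}
f(y_k)-f^*\leqslant\frac{2LD^2}{k+1}.
\end{equation}
This estimate is used only in the last section.

\section*{Dependence of conditional gradient methods on the dimension}

\begin{definition}
A \emph{linear minimization oracle} for $X$ is any rule that assigns to each $g\in\mathbb{R}^n$ a point $\LMO(g)\in\Argmin_{x\in X}\langle g,x\rangle$.
\end{definition}

As in \cite{lan,ag}, a conditional gradient method is any method that fits Algorithm \ref{alg:gen}. The choices in lines 3 and 5 are unrestricted. They may be random and may use the target accuracy and complete knowledge of the problem.

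\begin{algorithm}[ht]
\caption{The general conditional gradient scheme}\label{alg:gen}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $y_0=x_0\in X$.
\FOR{$k=1,2,\ldots$}
\STATE Choose $g_k\in\mathbb{R}^n$.
\STATE Receive $x_k=\LMO(g_k)$.
\STATE Output some $y_k\in\Conv\{x_0,\dots,x_k\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{definition}\label{def:complexity}
A method \emph{has complexity} $N(\e)$ in dimension $n$ if, for every problem \eqref{eq:problem}, starting point, oracle and $\e\in(0,1)$, it achieves $f(y_k)-f^*\leqslant\e$ for some $k\leqslant N(\e)$.
\end{definition}

Taking the worst case over oracles is the convention of \cite[Section 2.2]{lan}, on whose bound \cite{ag} relies. Some such convention is necessary, since a helpful oracle could answer the query $g=0$ with the solution itself.

Suppose that a method has complexity $C_n\max(\ln^p\frac1\e,1)$. We first take $L=\mu=D=2$ and $n\geqslant2$.

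\medskip
\noindent\textbf{The argument.} Start the method at $x_0=0$ on the problem
\begin{equation}\label{eq:hard}
f(x)=\sum_{i=1}^n\Bigl(x^i-\frac1n\Bigr)^2\to\min_{x\in X},\qquad X=\Conv\{\pm e_1,\dots,\pm e_n\},
\end{equation}
with an oracle that returns vertices. Here $f^*=0$, attained at the average of $e_1,\dots,e_n$. Each answer has just one nonzero coordinate. So for $k<n$ some coordinate vanishes in all of $x_0,\dots,x_k$, hence in $y_k$, and its term alone gives $f(y_k)\geqslant1/n^2$. Accuracy $\e=1/(2n^2)$ therefore takes at least $n$ iterations, that is,
$$C_n\ln^p(2n^2)\geqslant n.$$

\medskip
Other values of $L,\mu,D$ change only the scale. Take the vertices $\pm\frac D2e_i$ and the function $\frac\mu2\sum_i\bigl(x^i-\frac D{2n}\bigr)^2$. The zero coordinate then contributes $\mu D^2/(8n^2)$, and we let $\e$ be half of this number. We have $\ln\frac1\e>1$ as soon as $\e\leqslant1/3$. This completes the proof of the following statement.

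\begin{theorem}\label{th:main}
Let $p\in\{1,2,\dots\}$, and let a method of the form of Algorithm \ref{alg:gen} have complexity $C_n\max(\ln^p\frac1\e,1)$ on the strongly convex problems \eqref{eq:problem}. Then, whenever $16n^2\geqslant3\mu D^2$,
$$C_n\geqslant\frac{n}{\ln^p\bigl(16n^2/(\mu D^2)\bigr)}.$$
In particular $C_n=\widetilde\Omega(n)$, and a fortiori $C_n=\widetilde\Omega(\sqrt n)$.
\end{theorem}

The last assertion is the theorem of \cite{ag}. The hard problem has condition number $1$, and its diameter and curvature do not depend on $n$. So the conclusion holds even if $C_n$ is allowed to depend on $L$, $\mu$ and $D$ in an arbitrary way. The bound on the error holds in every run, so randomization does not help either.

\section*{Quadratic optimization on the $1$-ball and exactness of the bound}

The origin is not a specially bad starting point. Keep the set $X=\{x:\|x\|_1\leqslant1\}$ and the oracle from \eqref{eq:hard}, and let any $x_0\in X$ be given. Put $c^i=-1/n$ if $x_0^i>0$, and $c^i=1/n$ otherwise. Take $f(x)=\|x-c\|^2$. Since $c\in X$, we have $f^*=0$. For $k<n$ some coordinate $i$ vanishes in all of $x_1,\dots,x_k$, so $y_k^i=\lambda x_0^i$ with $\lambda\geqslant0$. Then $y_k^ic^i\leqslant0$, and again
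$$f(y_k)\geqslant(y_k^i-c^i)^2\geqslant\frac1{n^2}.$$

One may also ask what is lost by ignoring all coordinates but one. The loss in $C_n$ is at most a factor independent of $n$, because the class of Algorithm \ref{alg:gen} contains a method with $C_n=O(n/\ln^pn)$. To see this we use two classical facts \cite[Theorems 18.7 and 17.1]{ro}. Call a point of $X$ \emph{exposed} if it is the only minimizer of some linear function on $X$.
\begin{itemize}
\item (Straszewicz.) A compact convex set in $\mathbb{R}^n$ is the closure of the convex hull of its exposed points.
\item (Carath\'eodory.) Each point in the convex hull of a set $S\subset\mathbb{R}^n$ is a convex combination of at most $n+1$ points of $S$.
\end{itemize}
That the second fact limits lower bounds based on sparsity was noted in \cite{vi}. Let $n\geqslant2$ and distinguish two cases.
\begin{enumerate}
\item If $\e>n^{-1/2}$, run Algorithm \ref{alg:fw}. By \eqref{eq:fw}, it needs at most $2LD^2\sqrt n+1=O(n/\ln^pn)$ iterations.
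\item If $\e\leqslant n^{-1/2}$, the two facts and the continuity of $f$ give a convex combination $y$ of at most $n+1$ exposed points with $f(y)-f^*\leqslant\e$. Query the linear functions that expose these points. Every oracle must return exactly these points, after which $y$ can be output. Since $\ln\frac1\e\geqslant\frac12\ln n$, the number of iterations is at most
$$n+1\leqslant\frac{2^{p+1}n}{\ln^pn}\,\ln^p\frac1\e.$$
\end{enumerate}
Together with Theorem \ref{th:main}, this shows that for fixed $p,L,\mu,D$ the best possible constant in this class is $C_n=\Theta(n/\ln^pn)$.

The method in the second case uses complete knowledge of $f$ and $X$. Algorithm \ref{alg:gen} permits this, but the method has no practical value. It shows only that a lower bound of higher order would require further restrictions on the method, for instance that it learn about $X$ through the oracle alone.

\begin{thebibliography}{99}

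\bibitem{ag} A.~D.~Agafonov. Lower bounds for conditional gradient type methods for minimizing smooth strongly convex functions (in Russian). arXiv:2003.07073, 2020.

\bibitem{cl} K.~L.~Clarkson. Coresets, sparse greedy approximation, and the Frank--Wolfe algorithm. Proceedings of SODA, 2008, 922--931.

\bibitem{fw} M.~Frank, P.~Wolfe. An algorithm for quadratic programming. Naval Research Logistics Quarterly 3 (1956), 95--110.

\bibitem{ga} D.~Garber. Revisiting Frank--Wolfe for polytopes: strict complementarity and sparsity. Advances in Neural Information Processing Systems 33, 2020. arXiv:2006.00558.

\bibitem{gh} D.~Garber, E.~Hazan. A linearly convergent conditional gradient algorithm with applications to online and stochastic optimization. arXiv:1301.4666. Journal version: SIAM Journal on Optimization 26 (2016).

\bibitem{ja} M.~Jaggi. Convex optimization without projection steps. arXiv:1108.1170, 2011.

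\bibitem{lj} S.~Lacoste-Julien, M.~Jaggi. On the global linear convergence of Frank--Wolfe optimization variants. Advances in Neural Information Processing Systems 28, 2015.

\bibitem{lan} G.~Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.

\bibitem{lp} E.~S.~Levitin, B.~T.~Polyak. Constrained minimization methods. USSR Computational Mathematics and Mathematical Physics 6 (1966), no.~5, 1--50.

\bibitem{po} S.~Pokutta. The Frank--Wolfe algorithm: a short introduction. arXiv:2311.05313, 2023.

\bibitem{ro} R.~T.~Rockafellar. Convex Analysis. Princeton University Press, 1970.

\bibitem{vi} S.~Vijaykumar. Frank--Wolfe meets metric entropy. arXiv:2205.08634, 2022.

\end{thebibliography}

\end{document}
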